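# The memory cost of online linear discriminant analysis with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy with which $k$ linear discriminants can be learned in $s$ bits of memory is determined up to logarithmic factors. The best one-pass algorithm is as accurate as unrestricted discriminant analysis on the $s/k$ most frequent of the classes that occur. For $P$ passes in a fixed order, the same holds with $Ps$ in place of $s$, up to a further factor $k$. This is proved for equally frequent classes under fourth-moment conditions. It is also proved for Gaussian classes with random means and known unequal frequencies, the largest $O(k^2)$ of which are comparable. We assume a well-conditioned total scatter, a constant relative eigenvalue gap, at least $1000k^2$ classes, enough memory for the discriminants themselves, and a target error below $1/k$. For fixed $k$, with $m$ equally frequent classes in dimension $n\le m$ and leading eigenvalues of order $\lambda$, a one-pass single-layer network therefore needs about $m/\lambda$ samples, whatever its learning rule. With a second layer, about $\sqrt{nm}/\lambda$ suffice.

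*Keywords:* Linear discriminant analysis; Generalized eigenvalue problem; Online learning; Memory–sample tradeoff

## 1. Introduction

Linear discriminant analysis (LDA), which goes back to Fisher (1936), maps patterns $x\in\mathbb R^n$ from $m$ classes onto the $k$ leading generalized eigenvectors of the between-class scatter $S_b$ and the total scatter $S_m$. Neural networks that learn these vectors were given by Mao and Jain (1995), Chatterjee and Roychowdhury (1997), and Demir and Ozmehmet (2005).

The last of these works has hardware in mind. It starts from a two-layer network, whose second layer has one weight for each class and feature, and removes that layer by substituting its optimal value. What remains is a laterally connected single layer whose size does not depend on $m$. However, the information in the removed weights is still used. The rules multiply by $S_b$, and their online form (Eq. (18) there) subtracts the class mean from each sample.

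Later methods share this feature. Streaming LDA stores every class mean (Hayes and Kanan, 2020). Streaming generalized eigensolvers take an unbiased estimate of both matrices from each sample (Bhatia et al., 2018; Lipshutz et al., 2023). One labelled sample gives no such estimate of $S_b$, and treating LDA as canonical correlation with the label restores the $mk$ weights. In face recognition $m$ can exceed $n$ by orders of magnitude, so these weights dominate the memory.

In this work we determine the price of doing without them, for all algorithms. Let there be $N$ samples, class frequencies $p_1\ge\dots\ge p_m>0$, and $k$ leading eigenvalues of order $\lambda$. For $L\ge2$, let $m(L)$ be the largest $j\le m$ with $\sum_{c\le j}\min(1,Np_c)\le L$. Thus the first $m(L)$ classes form the largest leading group of which at most about $L$ occur in the data. Put

$$
\mathcal I(L)=\sum_{c\le m(L)}\psi(\lambda Np_c),\qquad \psi(t)=\min(t,t^2). \tag{1}
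$$

Under the assumptions of Section 2.1, and for errors below $1/k$, the best squared subspace error attainable with $s$ bits and $P$ passes is

$$
\rho=\frac{k(n-k)}{\mathcal I(Ps/k)}. \tag{2}
$$

This holds up to logarithmic factors when $P=1$, and up to a further factor $k$ when $P>1$. For equal frequencies,

$$
\rho\asymp\frac{nk}{\lambda N}\Big(1+\frac m{\lambda N}\Big)\cdot\max\Big\{1,\frac{k\min(m,N)}{Ps}\Big\}. \tag{3}
$$

The expression before the maximum is the error with unrestricted memory. So the efficiency of a one-pass rule is the fraction of the observed classes whose second-layer weights it can store. The result is non-asymptotic, and includes the case in which most classes never occur.

Earlier memory lower bounds for linear learning are driven by the dimension (Dagan et al., 2019; Sharan et al., 2019). Bounds driven by the size of an alphabet are known for testing problems (Diakonikolas et al., 2019; Lovett and Zhang, 2023). The Fisher information of a memory state has recently been used for mean estimation (Wu et al., 2026) and for entropy estimation (arXiv:2612.32352). The latter work discloses hidden signs to the estimator, as we disclose the class means. We know of no earlier memory–sample tradeoff for LDA in the number of classes.

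Our main tool, Lemma 3, is an inequality for two communicating parties. Its scalar Gaussian case is essentially due to Hadar et al. (2019), building on Liu et al. (2017), and we borrow their conditioning on opposite ends of the two inputs. We need a version for sparse inputs, because a short stretch of data contains few of the classes. The extra step is related to the information bound for set disjointness (Bar-Yossef et al., 2004). The algorithm combines the noisy power method (Hardt and Price, 2014), inexact inversion (Ge et al., 2016), and the sampling of classes, which is used in practice (An et al., 2022).

Section 2 gives the setting and the algorithm, and Section 3 its convergence analysis. Section 4 proves the lower bound. Section 5 draws consequences for face recognition, and Section 6 concludes.

## 2. Learning algorithms

### 2.1. The setting

The samples $(x_t,y_t)$, $t\le N$, are independent and identically distributed. The frequencies $p_c=\Pr(y=c)$ are known, and $\mu_c=E[x\mid y=c]$.

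An *$(s,P)$-algorithm* reads the samples $P$ times in the same order and keeps an $s$-bit state between samples. Its updates are arbitrary, and may be random and depend on time. Its last state determines an $n\times k$ matrix $\hat U$ with orthonormal columns. If $U$ is an orthonormal basis of the discriminant space, the error is

$$
D=k-\|\hat U^TU\|^2,
$$

the sum of the squared sines of the principal angles. Here $\|\cdot\|$ is the Frobenius norm.

Fix $\kappa\ge12$. Constants $C,C_0,C_1,\dots$ and $c_0$ are positive and depend only on $\kappa$; $C$ and $c_0$ may change from line to line. We write

$$
q=n-k,\quad d=kq,\quad \ell=\ln(nmN),\quad L=Ps/k,\quad m_0=1000k^2,
$$

and assume throughout, with $C_0$ sufficiently large, that

$$
k\le n/2,\qquad 0<\lambda\le1/2,\qquad m\ge m_0,\qquad s\ge C_0nk\ell^3 .
$$

The last condition says that the first layer fits in memory.

For $m'\le m$, let $E'$ denote expectation when the label is uniform on the first $m'$ classes. Taking moments about the origin, as is done for centred input, put $S_b=E'\mu_y\mu_y^T$ and $S_m=E'xx^T$. We call these classes *regular* if the following hold.

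- **(A1)** $S_m\succeq I/\kappa$, and for every unit vector $a$, $E'(a^Tx)^4\le\kappa^2$ and $E'(a^T\mu_y)^4\le\kappa^2\lambda^2$.
- **(A2)** The generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $(S_b,S_m)$ satisfy $\lambda_k\ge\lambda/2$ and $\lambda_{k+1}\le\lambda/4$.

Their discriminant space is spanned by the $k$ leading generalized eigenvectors. By (A1), $S_m\preceq\kappa I$ and $S_b\preceq\kappa\lambda I$. We treat two models.

**Model U.** All $p_c=1/m$, and the $m$ classes are regular. They need not be Gaussian or share a covariance, and $S_b$ may have full rank.

**Model G.** This is probabilistic LDA (Ioffe, 2006; Prince and Elder, 2007), in which $x=Av_y+e$. The vectors $v_c\sim\mathcal N(0,I_k)$ are drawn independently before the samples, and $e\sim\mathcal N(0,\Sigma)$. The unknown matrices satisfy $I/\kappa\preceq\Sigma\preceq\kappa I$ and $(\lambda/\kappa)I\preceq A^TA\preceq\kappa\lambda I$. The discriminant space is the range of $\Sigma^{-1}A$. The frequencies are arbitrary subject to $p_1\le\kappa p_{m_0}$. Probabilities include the draw of the $v_c$.

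### 2.2. Multiplying by the between-class scatter via Hebbian learning

The algorithm uses only the first $m'$ classes, with $m'$ chosen in Section 3. Put $\pi=p_{m'}$. There are $T$ rounds, each using $J+1$ new batches of $N_0=\lfloor N/(T(J+1))\rfloor$ samples. Here $T$ and $J$ are sufficiently large multiples of $\ell$. Define

$$
r_0=N_0\pi,\qquad B=\min\{\lfloor N_0/2\rfloor,\lceil1/(\lambda\pi)\rceil\},\qquad L_0=\lfloor c_0s/(k\ell^2)\rfloor,
$$

$$
(K,\theta)=\begin{cases}(\min\{m',L_0\},\,1),& r_0\ge1,\\ (m',\,\min\{1,L_0/(m'r_0)\}),& r_0<1.\end{cases}
$$

Let $W$ be the current $n\times k$ weight matrix. The first batch of a round is cut into $\lfloor N_0/(2B)\rfloor$ episodes of $2B$ samples. Each episode draws a uniformly random set $\mathcal C$ of $K$ of the first $m'$ classes. It starts with $H=0$ and an empty table of second-layer weights $V_c\in\mathbb R^k$.

Each of the first $B$ samples with $y\in\mathcal C$ is retained with probability $\theta\pi/p_y$. A retained sample is written to the table:

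$$
V_y\leftarrow V_y+\frac{W^Tx}{\theta\pi B}. \tag{4}
$$

Each of the next $B$ samples whose class is in the table reads from it:

$$
H\leftarrow H+\frac{xV_y^T}{Kp_yB}. \tag{5}
$$

The matrices $H$ are averaged over the episodes. The procedure is repeated $P'=\max\{1,\lfloor P/T\rfloor\}$ times on the same batch, with new random choices, and the results are averaged again. The outcome is $H=\hat S_bW$, where $\hat S_b$ does not depend on $W$ and is never stored.

### 2.3. Extracting the generalized eigenvectors

The other $J$ batches solve $S_mY=H$ by error correction. Starting from $Y_0=0$, set

$$
Y_i=Y_{i-1}+\frac1\kappa\Big(H-\frac1{N_0}\sum_{t\in\text{batch }i,\ y_t\le m'}\frac{x_t(Y_{i-1}^Tx_t)^T}{m'p_{y_t}}\Big). \tag{6}
$$

The round ends by replacing $W$ with the Gram–Schmidt orthonormalization of $Y_J$. The initial $W$ is an orthonormalized Gaussian matrix, and the final $W$ gives $\hat U$.

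If $P'=1$ the algorithm makes one pass, and otherwise at most $TP'\le P$. Each per-sample update in (4)–(6) is a scaled product of the activities at the two ends of a connection. Orthonormalization is not local, but occurs only once per round.

## 3. The convergence analysis

**Theorem 1.** *In Model U or Model G, suppose that $\varepsilon=C\ell^9\rho\le1/k$, with $\rho$ given by (2). For a suitable $m'$, the algorithm of Section 2, run with $O(\ell^2)$-bit registers, is an $(s,P)$-algorithm that attains $D\le\varepsilon$ with probability at least $3/4$.*

In Model G the algorithm is run with $\lambda$ and $\kappa$ changed by constant factors. We first record two lemmas.

**Lemma 1.** *Let $v_1,\dots,v_{m'}$ be independent $\mathcal N(0,I_k)$ vectors, with $m'\ge m_0$. With probability at least $0.99$, all unit vectors $a$ satisfy*

$$
\tfrac12\le\frac1{m'}\sum_c(a^Tv_c)^2\le\tfrac32,\qquad\frac1{m'}\sum_c(a^Tv_c)^4\le81 .
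$$

**Proof.** We have $E\|\frac1{m'}\sum v_cv_c^T-I\|^2=k(k+1)/m'$, so the first claim fails with probability at most $0.008$. The quantity $\sup_a(\sum_c(a^Tv_c)^4)^{1/4}$ is a 1-Lipschitz function of the $v_c$. By the Chevet–Gordon inequality (Gordon, 1985), its mean is at most $\sqrt k+(3m')^{1/4}\le1.5\,m'^{1/4}$. By Gaussian concentration it exceeds $3m'^{1/4}$ with probability below $0.002$. □

For a random $n\times n$ matrix $X$, define $[X]^2=\sup E(a^TXa')^2$, the supremum being over unit vectors $a,a'$. If $X$ and $X'$ are independent and $X_0$ is deterministic, conditioning on $X'$ gives

$$
[X(X_0+X')]\le[X]\big(\|X_0\|_{\rm op}+\sqrt n\,[X']\big). \tag{7}
$$

**Lemma 2.** *If the first $m'$ classes are regular and $N_0\ge2$, then $[\hat S_b-S_b]^2\le C\nu$, where*

$$
\nu=\frac{\lambda^2}{\psi(\lambda r_0)\min\{m',\,P'L_0/\min(1,r_0)\}} .
$$

**Proof.** Consider the estimate of $a^TS_ba'$ from one episode. Given $\mathcal C$, it is the average, over the $B^2$ pairs of a writing sample $(x,y)$ and a reading sample $(x',y')$, of

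$$
f=\frac{\mathbf 1\{y=y'\in\mathcal C,\ x\text{ retained}\}\,(a^Tx')(a'^Tx)}{K\theta\pi p_y}.
$$

Its mean given $\mathcal C$ is $K^{-1}\sum_{c\in\mathcal C}(a^T\mu_c)(a'^T\mu_c)$. This has expectation $a^TS_ba'$ and variance at most $\kappa^2\lambda^2/K$.

By (A1), the Cauchy–Schwarz inequality and $p_c\ge\pi$,

$$
Ef^2\le\frac{\kappa^2}{K\theta\pi^2},\qquad
E\big(E[f\mid\mathcal C,\text{writing}]\big)^2\le\frac{\kappa^2\lambda}{K\theta\pi},\qquad
E\big(E[f\mid\mathcal C,\text{reading}]\big)^2\le\frac{\kappa^2\lambda}{K\pi}.
$$

Pairs that share no sample are independent given $\mathcal C$. Since $\lambda\pi B\le2$, the variance for one episode is at most

$$
\frac{\kappa^2}K\Big(\lambda+\frac1{\theta\pi B}\Big)\Big(\lambda+\frac1{\pi B}\Big)\le\frac{9\kappa^2}{K\theta\pi^2B^2}.
$$

There are at least $N_0/(4B)$ independent episodes, and $\pi^2BN_0\ge\psi(\lambda r_0)/(3\lambda^2)$. So one repetition has variance at most $C\lambda^2/(K\theta\,\psi(\lambda r_0))$.

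The mean of a repetition given the data does not depend on $(K,\theta)$. Its variance is therefore at most the bound for $K\theta=m'$. The repetitions are independent given the data, so their average has variance at most

$$
\frac{C\lambda^2}{\psi(\lambda r_0)}\Big(\frac1{m'}+\frac1{P'K\theta}\Big).
$$

Finally, $K\theta=\min\{m',L_0/\min(1,r_0)\}$. □

**Proof of Theorem 1.** We may assume $P\le N$, since $\mathcal I(L)$ is constant for $L\ge N$. Suppose that the first $m'$ classes are regular, and put

$$
\mathcal I'=\psi(\lambda N\pi)\min\{m',\,L/\min(1,N\pi)\}.
$$

We show that if $\ell^8d/\mathcal I'\le c_0/k$, then with probability at least $0.9$ their discriminant space is found with

$$
D\le C\ell^8d/\mathcal I'. \tag{8}
$$

Since $\mathcal I'\le\lambda Nm'\pi\le\lambda N$, the hypothesis makes $N_0$ large and gives $\lambda\ge1/N$ and $\pi\ge1/(mN)$. From $N_0\ge N/(C\ell^2)$ and $P'L_0\ge L/(C\ell^3)$ we get $\nu\le C\ell^7\lambda^2/\mathcal I'$. Put $N_1=m'r_0$. Then $\nu\ge\lambda/N_1$, and hence $N_1\ge4\kappa^4n$.

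*The inner iteration.* Write the batch average in (6) as $\hat S_iY_{i-1}$. By (A1), $[\hat S_i-S_m]\le\kappa/\sqrt{N_1}$. We have $Y_i=(S_m^{-1}+\Delta_i)H$, where $\Delta_0=-S_m^{-1}$ and

$$
\Delta_i=(I-S_m/\kappa)\Delta_{i-1}-\kappa^{-1}(\hat S_i-S_m)(S_m^{-1}+\Delta_{i-1}).
$$

By (7),

$$
[\Delta_i]\le\Big(1-\frac1{2\kappa^2}\Big)[\Delta_{i-1}]+\frac\kappa{\sqrt{N_1}},
$$

so $[\Delta_J]\le3\kappa^3/\sqrt{N_1}$. Thus $Y_J=(S_m^{-1}S_b+\mathcal E)W$, where $\mathcal E=S_m^{-1}(\hat S_b-S_b)+\Delta_J\hat S_b$ is independent of $W$. Lemma 2 and (7) give $[\mathcal E]^2\le C\nu$.

*The initial state.* Choose $F$ with $F^TS_mF=I$ and $F^TS_bF=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the $k$ leading eigenvalues. The singular values of $F$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Write the range of $W$ as the range of $F\binom I\Theta$. Then $D\le\kappa^2\|\Theta\|^2$.

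Initially $\Theta=X_2X_1^{-1}$, where $\binom{X_1}{X_2}$ has independent Gaussian columns with covariance between $I/\kappa$ and $\kappa I$. Regressing $X_2$ on $X_1$ gives

$$
E[\|\Theta\|^2\mid X_1]\le C(k+n\|\Gamma^{-1}\|^2),
$$

where the standard Gaussian $k\times k$ matrix $\Gamma$ is the whitened $X_1$. For an independent standard Gaussian vector $g$, the length $|\Gamma^{-1}g|$ has the law of $|g|/|\mathcal N(0,1)|$. By the Paley–Zygmund inequality, it exceeds $\|\Gamma^{-1}\|/2$ with probability at least $3/16$ given $\Gamma$. Hence $\|\Gamma^{-1}\|^2\le Ck$ with probability $0.99$, and $\|\Theta\|^2\le C_1nk$ with probability $0.98$.

*The outer iteration.* Put $\binom{E_1}{E_2}=F^{-1}\mathcal EF\binom I\Theta$. One round replaces $\Theta$ by

$$
\Theta^+=(\Lambda_2\Theta+E_2)(\Lambda_1+E_1)^{-1}.
$$

Let $\omega=C_2Tnk\nu/\lambda^2$, so that $1/N\le\omega\le C\ell^8d/\mathcal I'$. For large $C_2$, Markov's inequality gives, with conditional probability at least $1-1/(100T)$,

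$$
\|E_1\|^2\le\omega\lambda^2(k+\|\Theta\|^2)/n,\qquad\|E_2\|^2\le\omega\lambda^2(1+\|\Theta\|^2). \tag{9}
$$

By hypothesis $\omega k$ is small. If $\|\Theta\|^2\le C_1nk$, then (9) gives $\|E_1\|\le\lambda/8$, and (A2) yields

$$
\|\Theta^+\|\le\tfrac23\|\Theta\|+\tfrac83\sqrt\omega\,(1+\|\Theta\|)\le\tfrac34\|\Theta\|+3\sqrt\omega .
$$

The bound $\|\Theta\|^2\le C_1nk$ is preserved. After $T$ rounds $\|\Theta\|\le13\sqrt\omega$, which proves (8) in exact arithmetic.

*Memory.* If $r_0\ge1$, the set $\mathcal C$ and the table have at most $L_0$ entries. If $r_0<1$, then $\mathcal C$ need not be stored, and the number of samples retained in an episode is binomial with mean at most $L_0$. It exceeds $8L_0$ with probability at most $e^{-L_0}$. Since $L_0$ is at least a large multiple of $\ell$, a table of $8L_0$ rows suffices for all episodes with probability $0.99$.

With probability $0.99$, all samples used have length at most $e^{C\ell}$. Then all quantities in a round, and the amplification of rounding errors within it, are at most $e^{C\ell^2}$. With $O(\ell^2)$-bit registers, the stored new $W$ is therefore nearly orthonormal and spans the range of a matrix within $e^{-C_3\ell}$ of the exact $Y_J$, for any chosen $C_3$. This changes $E_1$ and $E_2$ by at most $Ce^{-C_3\ell}(1+\|\Theta\|)$, which (9) absorbs on enlarging $C_2$. The memory used is $O((n+L_0)k\ell^2)$ bits. This is at most $s$ when the constant in $L_0$ is small enough.

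It remains to choose $m'$.

*Case I (Model U).* Take $m'=m$. Then $\mathcal I'\ge\mathcal I(L)$, and (8) proves the theorem.

*Case II (Model G).* Choose $j\le m(L)$ to maximize $j\psi(\lambda Np_j)$. Summing the harmonic series shows that the maximum is at least $\mathcal I(L)/(1+\ln m)$. Take $m'=\max(j,m_0)$. Then $p_j/\kappa\le\pi\le p_j$ and $j\min(1,N\pi)\le L$, so

$$
\mathcal I'\ge j\psi(\lambda N\pi)\ge\mathcal I(L)/(C\ell).
$$

Here $S_b=A\big(\frac1{m'}\sum_{c\le m'}v_cv_c^T\big)A^T$ and $S_m=\Sigma+S_b$. On the event of Lemma 1, the first $m'$ classes are regular with $\lambda/(2\kappa^2)$ in place of $\lambda$ and a larger constant in place of $\kappa$. Their discriminant space is the range of $\Sigma^{-1}A$. So (8) again proves the theorem. □

## 4. The lower bound

Put $k^*=1$ if $P=1$, and $k^*=k$ otherwise.

**Theorem 2.** *Suppose that an $(s,P)$-algorithm attains $D\le\varepsilon$ with probability at least $3/4$ throughout Model U, or throughout Model G for given frequencies. Then*

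$$
\varepsilon\ge c_0\min\Big\{k,\ \frac\rho{k^*\ell^3}\Big\}.
$$

The proof occupies the rest of this section.

### 4.1. Reduction to Fisher information

Draw $Q$ uniformly from the orthogonal group, and draw $v=(v_c)$ as in Model G. Let

$$
x_t=Q\binom{u_t}{z_t},\qquad u_t=\sqrt\lambda\,v_{y_t}+\sqrt{1-\lambda}\,g_t, \tag{10}
$$

with independent standard Gaussian vectors $g_t\in\mathbb R^k$ and $z_t\in\mathbb R^q$. The discriminant space is spanned by the first $k$ columns of $Q$. Averaged over $v$, one labelled sample says nothing about $Q$.

This family lies in Model G. For equal frequencies it also lies in Model U on the event of Lemma 1. Indeed, on that event $S_m\succeq\frac34I$, $\lambda_k\ge\lambda/2$ and $\lambda_{k+1}=0$. The two fourth moments in (A1) are at most $(3\sqrt\lambda+3^{1/4})^4<144$ and $81\lambda^2$.

Let the samples arrive at the times of a Poisson process of rate $10N$ on $[0,1]$, and run the algorithm on the first $N$ of them. This needs a counter, so the state has at most $2s$ bits. Fewer than $N$ samples arrive with probability below $0.01$. In either model, we can therefore fix the random choices of the algorithm so that $\Pr(D\le\varepsilon)\ge1/2$. Let $\sigma$ denote its last state.

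For $i\le q$ and $j\le k$, let $\partial_{ij}$ be the derivative along the rotation of column $j$ of $Q$ towards column $k+i$. Given $v$, the log-density of a sample is $-|u-\sqrt\lambda v_y|^2/(2(1-\lambda))-|z|^2/2$, up to a constant. The rotation gives $\partial_{ij}u_j=z_i$ and $\partial_{ij}z_i=-u_j$. With $\gamma=\lambda/(1-\lambda)\le2\lambda$, the $q\times k$ matrix of scores is therefore

$$
S=\sqrt\lambda\sum_tz_t(v_{y_t}-\sqrt\gamma\,g_t)^T. \tag{11}
$$

Put $\Phi=E\|E[S\mid Q,\sigma]\|^2$. We claim the following version of the van Trees inequality (cf. Gill and Levit, 1995):

$$
d\,\Pr(D\le\varepsilon)\le(\sqrt\Phi+n\sqrt k)\sqrt\varepsilon . \tag{12}
$$

Fix $\sigma$ and let $\Omega=Q^T\hat U\hat U^TQ$, an orthogonal projection. Then

$$
\partial_{ij}D=-2\Omega_{k+i,j},\qquad\partial_{ij}^2D=2(\Omega_{jj}-\Omega_{k+i,k+i}).
$$

Hence $\sum(\partial_{ij}D)^2\le4D$ and $\sum\partial_{ij}^2D=2(d-nD)$.

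Define $f_{ij}=\chi(D)\,\partial_{ij}D$, with $\chi(D)=\min\{1,\sqrt{\varepsilon/D}\}$. For $D>\varepsilon$ we have $\chi'=-\chi/(2D)$, and always $\chi D\le\sqrt{k\varepsilon}$. Since $d\ge1$, it follows that almost everywhere

$$
\|f\|\le2\sqrt\varepsilon,\qquad\sum\partial_{ij}f_{ij}\ge2d\,\mathbf 1\{D\le\varepsilon\}-2n\sqrt{k\varepsilon}.
$$

Integration by parts for the Haar measure gives $E\sum\partial_{ij}f_{ij}=-E\langle f,S\rangle\le2\sqrt{\varepsilon\Phi}$. This proves (12).

Since $nk\le2d$, Theorem 2 follows from (12) once we show that

$$
\Phi\le Ck^*\ell^3d\,\mathcal I(L)+C. \tag{13}
$$

From now on $Q$ is fixed.

### 4.2. An inequality for two parties

Call a random matrix *$(\alpha,h)$-Gaussian* if its rows are independent and row $c$ is $\sqrt{\tau_c}$ times a standard Gaussian vector. Here $\tau_c$ is independent of that vector, $0\le\tau_c\le h$, and $E\tau_c\le\alpha$. Sparse inputs have $\alpha\ll h$.

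**Lemma 3.** *Two parties hold independent data, which include $(\alpha,h)$-Gaussian matrices $X$ and $Y$ respectively. These have the same number of rows, and $q_1$ and $q_2$ columns. The parties exchange messages whose transcript $\Pi$ has at most $s_1$ bits. Then*

$$
E\|E[X\mid\Pi]^TY\|^2\le40\,\alpha h\,q_1q_2\,s_1 .
$$

*The product $q_1q_2$ may be replaced by $q_1+q_2$ in each of two cases:*

*(a) the variances $\tau_c$ of both matrices are deterministic;*

*(b) the holder of $X$ speaks only once, at the start.*

**Proof.** Given any initial part of $\Pi$, the data of the two parties remain independent. A message changes only the conditional law of its sender's data.

An entry $X_c$ satisfies $Ee^{tX_c}\le e^{ht^2/2}$ and $Ee^{X_c^2/(4h)}\le1+\alpha/(2h)$. Consider any other law for it, with relative entropy $R$ from the original. The variational formula for relative entropy gives, under that law,

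$$
(\text{mean})^2\le2hR,\qquad\text{second moment}\le2\alpha+4hR. \tag{14}
$$

First let $q_1=q_2=1$. We prove that

$$
E\langle E[X\mid\Pi],Y\rangle^2\le40\,\alpha h\,\big(I(X;\Pi)+I(Y;\Pi)\big), \tag{15}
$$

where $I(\cdot\,;\cdot)$ is mutual information.

Let $C_X$ and $C_Y$ be the covariance matrices given $\Pi$. The left side of (15) equals $E\langle X,Y\rangle^2-E\,Y^TC_XY$, and so is at most

$$
\sum_cE[X_c^2Y_c^2]-E\operatorname{tr}(C_XC_Y).
$$

Take Cholesky factorizations $C_X=L_XL_X^T$ and $C_Y=U_YU_Y^T$, with $L_X$ lower and $U_Y$ upper triangular. Then

$$
\operatorname{tr}(C_XC_Y)=\|L_X^TU_Y\|^2\ge\sum_c(L_X)_{cc}^2(U_Y)_{cc}^2 .
$$

The two factors are the mean square errors, given $\Pi$, of the best affine predictions of $X_c$ from $X_{<c}$ and of $Y_c$ from $Y_{>c}$. They are at least the errors of the best unrestricted predictions. By conditional independence, the left side of (15) is thus at most $\sum_c\delta_c$, where

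$$
\delta_c=E[X_c^2Y_c^2]-E\big[\operatorname{Var}(X_c\mid\mathcal G)\operatorname{Var}(Y_c\mid\mathcal G)\big]
$$

and $\mathcal G$ is generated by $\Pi$, $X_{<c}$ and $Y_{>c}$.

Fix $c$. Condition on $X_{<c}$, $Y_{>c}$ and the first $t$ messages. Let $M_t$ and $M_t'$ be the conditional second moments of $X_c$ and $Y_c$. Let $R_t$ be the sum of the relative entropies of their two conditional laws from the unconditional laws. Then $M_tM_t'$ is a martingale, and only one of its factors changes at each step. The process $R_t$ is a submartingale, with final mean

$$
\iota_c=I(X_c;\Pi\mid X_{<c})+I(Y_c;\Pi\mid Y_{>c}).
$$

Write $M,M',R$ for the final values and $\zeta,\zeta'$ for the final conditional means. Then

$$
\delta_c=E\big[MM'-(M-\zeta^2)(M'-\zeta'^2)\big].
$$

The integrand is at most $MM'$, and also at most $\zeta^2M'+\zeta'^2M$.

Let $t^*$ be the first time at which $\max(M_t,M_t')>4\alpha$. If there is no such time, the second bound and (14) show that the integrand is at most $8\alpha hR$. Otherwise, at time $t^*$ one factor is still at most $4\alpha$. The other exceeds $4\alpha$, so by (14) it is at most $8hR_{t^*}$. Optional stopping gives

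$$
E[MM';\,t^*<\infty]=E[M_{t^*}M'_{t^*};\,t^*<\infty]\le32\,\alpha h\,\iota_c .
$$

Hence $\delta_c\le40\alpha h\iota_c$, and the chain rule gives (15).

For matrices, apply (15) to each of the $q_1q_2$ pairs of columns. By independence, $I(X;\Pi)+I(Y;\Pi)\le s_1$, which gives the general bound.

In case (a) the columns of each matrix are independent. Their informations therefore sum to at most $I(X;\Pi)$ and $I(Y;\Pi)$ respectively, which gives the improved bound.

In case (b), $E[X\mid\Pi]$ is independent of $Y$. The left side is then at most $q_2\alpha E\|E[X\mid\Pi]\|^2\le2q_2\alpha hs_1$. The last step is the first inequality of (14) for the whole matrix, which holds because $Ee^{\langle\Xi,X\rangle}\le e^{h\|\Xi\|^2/2}$ for every matrix $\Xi$. □

### 4.3. The information in the last state

For an interval $\mathcal B\subset[0,1]$, let $N_c$ count the samples of class $c$ in $\mathcal B$. Let $Z_c$ and $G_c$ be the sums of their vectors $z_t$ and $g_t$, and put

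$$
\xi_c=v_c-\sqrt\gamma\,G_c .
$$

The contribution of these samples to the score (11) is

$$
\sqrt\lambda\,Z_c\xi_c^T+\sqrt{\lambda\gamma}\sum_{\substack{t\ne t'\text{ in }\mathcal B\\ y_t=y_{t'}=c}}z_tg_{t'}^T. \tag{16}
$$

Given the times and labels, $\xi_c$ has covariance $(\sqrt\lambda-\sqrt{\gamma(1-\lambda)})I=0$ with every $u_t$ of class $c$ in $\mathcal B$. Consequently, *given all the data in $\mathcal B$, the vectors $\xi_c$ are independent with laws $\mathcal N(0,(1+\gamma N_c)I)$.* The first term of (16) can thus be predicted only with information from outside $\mathcal B$. The second involves two different samples. Lemma 3 will limit both.

Write $S=S'+S''$, where $S'$ comes from the classes $c\le m(L)$.

*Case I ($c\le m(L)$).* Take $\mathcal B=[0,1]$ and condition on all the data. The first term of (16) has conditional mean zero. The second has second moment $\lambda\gamma d(10Np_c)^2$. By (11), their sum has second moment $\gamma d\cdot10Np_c$. The classes are independent, so

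$$
E\|E[S'\mid\sigma]\|^2\le Cd\sum_{c\le m(L)}\psi(\lambda Np_c)=Cd\,\mathcal I(L). \tag{17}
$$

*Case II ($c>m(L)$).* Assume that such classes exist, and let $\bar p=p_{m(L)+1}$. The function

$$
\varphi(p)=\lambda Np\,\min\{1,\lambda\max(1,Np)\}
$$

is increasing, and $\psi(\lambda Np)=\min(1,Np)\varphi(p)$. By the maximality of $m(L)$,

$$
\mathcal I(L)\ge(L-1)\varphi(\bar p)\ge L\varphi(\bar p)/2. \tag{18}
$$

Put $r=10N\bar p$. A dyadic interval of level $b$, that is of length $2^{-b}$, contains on average at most $r2^{-b}$ samples of each of these classes. Let $b_0\ge0$ be the first level with $r2^{-b_0}\le1/\lambda$, and call its intervals *blocks*. Apply (16) in every block. Each pair $t\ne t'$ is separated at exactly one later level, where $t$ and $t'$ lie in the two halves of a dyadic interval.

We make two truncations. Set $h=2\min(r,1/\lambda)+C_4\ell$, and omit a class from any interval in which it has more than $h$ samples. Also omit the levels beyond $C_4\ell$. By Poisson tail bounds and a union bound, these changes affect the sum with probability at most $e^{-C_5\ell}$, where $C_5\to\infty$ with $C_4$. The original and truncated sums have fourth moments at most $e^{C\ell}$, uniformly in $C_4$. For large $C_4$, the second moment of their difference is therefore at most 1.

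Next fix $v$ and a level. Regard its intervals as parties that hand the state on, and let $\Pi$ list the states handed on in all passes. Each entry of $\Pi$ constrains the data of one party only. So the parties' data remain independent given any initial part of $\Pi$. The conditional law of a party's data depends only on the states that it has received and sent, and changes only when it speaks.

Let $\Psi_1,\Psi_2,\dots$ be functions of $v$ and of the data of disjoint groups of parties, centred given $v$. As $\Pi$ is revealed, their conditional expectations are martingales that move at disjoint times. These martingales are orthogonal, and so

$$
E\Big\|E\Big[\sum_i\Psi_i\Bigm|\sigma\Big]\Big\|^2\le\sum_iE\|E[\Psi_i\mid v,\Pi]\|^2. \tag{19}
$$

*The pair terms.* Let $\mathcal B$ and $\mathcal B'$ be the first and second halves of a dyadic interval, both of level $b>b_0$. Arrange the truncated class sums as rows of matrices $Z,G$ for $\mathcal B$ and $Z',G'$ for $\mathcal B'$. These matrices are $(r2^{-b},h)$-Gaussian. The pairs separated here contribute $\sqrt{\lambda\gamma}\,(Z^TG'+Z'^TG)$.

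Condition on $v$ and on all the data outside $\mathcal B\cup\mathcal B'$. Then $\Pi$ is determined by an exchange of at most $4Ps$ bits between the two halves. If $P=1$, this exchange falls under case (b) of Lemma 3. The lemma and Jensen's inequality bound the corresponding term of (19) by

$$
C\lambda^2\,r2^{-b}h\,k^*nPs .
$$

There are $2^{b-1}$ such terms, and $\lambda^2rh\le C\ell\varphi(\bar p)$. Each level therefore contributes at most $C\ell k^*nPs\,\varphi(\bar p)$. By the triangle inequality over the $O(\ell)$ levels, all pair terms together contribute at most

$$
C\ell^3k^*nPs\,\varphi(\bar p). \tag{20}
$$

*The terms $Z^T\xi$.* If $b_0=0$, they have mean zero given all the data, and we discard them before truncating. Otherwise $\lambda r>1$, there are fewer than $2\lambda r$ blocks, and $\lambda r\le C\varphi(\bar p)$.

Apply (19) with one group for each block $\mathcal B$. In its term, $\Pi$ may be replaced by the states that enter and leave $\mathcal B$. Condition also on the times, the labels and the vectors $u_t$ in $\mathcal B$. One party now holds the vectors $z_t$ in $\mathcal B$. The other holds $v$, hence $\xi$, together with the data outside $\mathcal B$. Their data are independent, and they exchange at most $4Ps$ bits.

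By the remark after (16), the truncated matrices $Z/\sqrt h$ and $\xi/\sqrt{1+\gamma h}$ are $(1,1)$-Gaussian with deterministic variances. Case (a) of Lemma 3 bounds the term of this block by

$$
C\lambda h(1+\gamma h)\,nPs\le C\ell^2nPs .
$$

The sum over the blocks is at most $C\ell^2nPs\,\varphi(\bar p)$, which is dominated by (20).

Finally $nPs=nkL\le2dL$, so (18) and (20) give

$$
E\|E[S''\mid\sigma]\|^2\le Ck^*\ell^3d\,\mathcal I(L)+C .
$$

Together with (17), this proves (13) and Theorem 2. □

## 5. Application to face recognition

In face recognition each person is a class, and Model G is a standard model for the feature vectors. We give three consequences of the theorems under the assumptions of Section 2.1. They are theoretical, and no experiments are reported. Here $k$ is fixed and logarithmic factors are suppressed.

First, consider a single-layer network with $O(nk)$ feedforward and lateral weights of polylogarithmic precision. Let it make one pass over $m\ge n$ equally frequent people. Then $L$ is of order $n$. By (3), a small constant error requires $N$ of order $m/\lambda$, whatever the learning rule. With a second layer, $N$ of order $\sqrt{nm}/\lambda$ suffices. For larger samples, the error of the single layer is at best $m/(\lambda N)$, against $n/(\lambda N)$ for two layers.

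Second, suppose that the database has on average ten images of each person. Then $\mathcal I(L)\le5L$, so the error is at least of order $\min\{1,n/(Ps)\}$. Once the number of people exceeds $Ps$, enrolling more of them does not improve the discriminants. To match unrestricted LDA, a single layer needs on the order of $m/n$ passes.

Third, let the frequencies have a long tail, $p_c\propto c^{-\beta}$ with $0<\beta<1$. Suppose that $m^{1-\beta}\le\lambda N\le m\le N$, and put $m_*=m(\lambda N/m)^{1/\beta}$. For $2\le L\le m$, summing (1) gives

$$
\mathcal I(L)\asymp\begin{cases}m_*^{\beta}L^{1-\beta},&L\le m_*,\\ m_*^{2\beta}L^{1-2\beta},&L\ge m_*,\ \beta<1/2,\\ m_*,&L\ge m_*,\ \beta>1/2.\end{cases}
$$

There is a transition at $\beta=1/2$. Below it, full accuracy requires $Ps$ of order $m$. Above it, $Ps$ of order $m_*$ suffices, and the remaining people can be ignored.

## 6. Conclusion

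We have found the cost of removing the class-specific weights from online LDA. For well-conditioned problems with a constant relative gap, in either of two models and for errors below $1/k$, the best one-pass error is given by (2) up to logarithmic factors. Hebbian updates with a small table of second-layer weights attain it, given an occasional orthonormalization. No other use of the memory does substantially better. For fixed $k$, passes and memory enter only through their product.

The dependence on $k$ for several passes remains open. So do the exact logarithmic factors, the case of small eigenvalue gaps, and passes that reshuffle the data.
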